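# Hardness of NML Computation for Fixed and Treewidth-Two Bayesian Networks with Many-Valued Variables

Claude

*Autonomous unpublished manuscript*

Model selection by the minimum description length (MDL) principle requires the regret, the logarithm of the normalizing sum of the normalized maximum likelihood (NML) distribution. For tree-structured Bayesian networks, the regret can be computed in time polynomial in the sample size $n$, but the numbers of values of the variables appear in the exponent. In this paper, we treat these cardinalities as part of the input and show that beyond trees they make even rough approximation intractable. We allow additive error $d^{1-\varepsilon}$, where $d$ is the number of parameters. We first prove NP-hardness for networks whose moral graph has treewidth two. We then construct one fixed network structure for which the problem is NEXP-hard, with the cardinalities written in binary and $n$ any sufficiently large fixed power of $d$. For this structure, no deterministic algorithm runs in time $n^{o(1)}$, and none runs in time polynomial in $n$ unless EXP = NEXP. The same bounds hold for the Fisher information integral in Rissanen's formula. Finally, unless EXP = NEXP, MDL selection between two fixed structures cannot be done in polynomial time.

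## 1. INTRODUCTION

Learning a dependency model from discrete data means choosing between model classes of different complexity. The *minimum description length* (MDL) principle makes this choice without a parameter prior. It prefers the class whose *normalized maximum likelihood* (NML) distribution gives the data the shorter code [1–3]. For a fully observed Bayesian network, the maximized likelihood is found by counting. The whole difficulty lies in the normalizing sum over all data sets of size $n$, whose logarithm is called the *regret*.

The sum can be computed in linear time for a multinomial variable [4] and in quadratic time for naive Bayes [5]. Kontkanen, Wettig, and Myllymäki [6] treated Bayesian forests, at a cost of $\mathcal O(n^{KK'-1})$ for an inner node with $K$ values whose parent has $K'$ values. Mononen and Myllymäki [7] made the exponent linear in the cardinalities. The authors of [6] suspected that no algorithm is polynomial in all input quantities, and they named general Bayesian networks as the next goal. Later work has mostly replaced NML by factorized scores [8, 9], or has estimated the *Fisher information integral* in Rissanen's asymptotic formula by Monte Carlo methods [10, 11].

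If both the structure and the cardinalities are fixed, listing all frequency tables gives the regret in time polynomial in $n$. One might hope to remove the cardinalities from the exponent by keeping the structure simple, accepting an approximation, or taking $n$ large. We prove three results against this hope. In each, the cardinalities are part of the input, $d$ is the number of free parameters, $\varepsilon\in(0,1)$ is fixed, and algorithms are deterministic.

1. Approximating the regret within $d^{1-\varepsilon}$ is NP-hard when the moral graph has treewidth two, even with all numbers in unary (Theorem 2). Forests are the case of treewidth one.
2. There is a *single structure* for which this approximation is NEXP-hard, with cardinalities in binary and $n$ any sufficiently large fixed power of $d$ (Theorem 6). Time $n^{o(1)}$ is impossible unconditionally, and time polynomial in $n$ would imply EXP = NEXP. The same holds for the Fisher information integral.
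3. There are *two fixed structures* such that, unless EXP = NEXP, no polynomial-time algorithm can tell which one MDL prefers on a given data set (Theorem 7).

The second result is the main one. Its error exponent is optimal, since the BIC penalty [12] is accurate to $\mathcal O(d\log d)$ at these sample sizes. The fixed structure encodes a Turing machine and is therefore large. None of our hard networks is a forest, and we make no claim about forests.

Classical hardness results for learning Bayesian networks concern the search over structures, with scores that are easy to evaluate [13]. We know of no earlier lower bound for evaluating the regret of a fixed structure, or of structures of bounded treewidth. Several of our tools are established. Replicating a gadget until a sum is dominated by its largest terms is standard in approximate counting [14]. Encoding a computation in the size of a domain goes back to first-order spectra [15, 16], and has been used for tilings [17] and symmetric model counting [18]. Those settings allow one to write down constraints. A regret offers only a graph and cardinalities, so our main task is to make the constraints arise from the model class itself.

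Section 2 gives definitions and an effective form of Rissanen's formula. Section 3 treats treewidth two, and Section 4 constructs the fixed network. Section 5 applies it to model class selection, and Section 6 concludes. The longer proofs are in the appendix.

## 2. PROPERTIES OF THE NML MODEL

### 2.1. Model classes and families

A *structure* $\mathcal G$ is a directed acyclic graph on variables $X_1,\dots,X_m$. The variables have cardinalities $\mathbf K=(K_1,\dots,K_m)$, all at least 2. The *moral graph* joins each variable to its parents and joins any two parents of the same variable.

A *context* $c$ is a variable together with one configuration of its parents. It carries a probability vector $(\theta_{c1},\dots,\theta_{cK_c})$, where $K_c$ is the cardinality of the variable. These vectors parametrize the model class $\mathcal M=\mathcal M(\mathcal G,\mathbf K)$, whose dimension is $d=\sum_c(K_c-1)$. We write $\alpha_c=(K_c-1)/2$, and $P_c(\boldsymbol\theta)$ for the probability of the parent configuration in $c$. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

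### 2.2. The NML distribution

Suppose that context $c$ occurs $h_c$ times in the data $\mathbf x^n$, and that its variable takes the value $l$ on $f_{cl}$ of these occasions. The maximized likelihood and the normalizing sum are

$$\hat P(\mathbf x^n\mid\mathcal M)=\prod_{c,l}\Big(\frac{f_{cl}}{h_c}\Big)^{f_{cl}},\qquad \mathcal C(\mathcal M,n)=\sum_{\mathbf x^n}\hat P(\mathbf x^n\mid\mathcal M),\tag{1}$$

where factors with $f_{cl}=0$ equal 1. The regret is $\log\mathcal C(\mathcal M,n)$. MDL selects the class with the smaller *stochastic complexity*

$$\mathrm{SC}(\mathbf x^n\mid\mathcal M)=-\log\hat P(\mathbf x^n\mid\mathcal M)+\log\mathcal C(\mathcal M,n).\tag{2}$$

For a single variable with $K$ values, the normalizing sum is denoted by $\mathcal C_{\rm MN}(K,n)$.

### 2.3. Approximating the regret

The Fisher information integral of a Bayesian network is (see [19])

$$\mathcal J(\mathcal M)=\int\Phi(\boldsymbol\theta)\prod_{c,l}\theta_{cl}^{-1/2}\,d\boldsymbol\theta,\qquad \Phi(\boldsymbol\theta)=\prod_cP_c(\boldsymbol\theta)^{\alpha_c}.\tag{3}$$

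Let $\Pi$ be the law under which the parameter vectors are independent and Dirichlet$(\frac12,\dots,\frac12)$, and let $V_K=\pi^{K/2}/\Gamma(K/2)$. Then

$$\mathcal J(\mathcal M)=\Big(\prod_cV_{K_c}\Big)E_\Pi\Phi.\tag{4}$$

Rissanen's formula [2] relates $\mathcal J$ to the regret of a fixed model class as $n\to\infty$. Since our cardinalities grow, we need to know that a polynomial sample size suffices.

**Theorem 1.** *For every $\Delta$ there is a constant $\gamma_0$ with the following property. If each variable has at most $\Delta$ parents, $d\ge2$, and $n\ge d^{\gamma_0}$, then*

$$\Big|\log\mathcal C(\mathcal M,n)-\frac d2\log\frac n{2\pi}-\log\mathcal J(\mathcal M)\Big|\le1.\tag{5}$$

*Moreover, $|\log\mathcal J(\mathcal M)|=\mathcal O(d\log d)$, with a constant depending only on $\Delta$.*

*Proof.* See the appendix. □

## 3. NML FOR NETWORKS OF TREEWIDTH TWO

### 3.1. The model family

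In this section, every variable is a root or a binary leaf. Once the root columns of the data are fixed, summing over the column of a leaf gives the factor $\prod_c\mathcal C_{\rm MN}(2,h_c)$, where $c$ ranges over its contexts [6, equation (41)]. Here

$$\mathcal C_{\rm MN}(2,h)=\sum_{k=0}^h\binom hk\Big(\frac kh\Big)^k\Big(1-\frac kh\Big)^{h-k}\le\frac{h+3}2,\tag{6}$$

with equality for $h=1,2$. Indeed, a term with $0<k<h$ is the probability that a binomial variable equals its mean $k$. The two neighboring values have relative probabilities $k/(k+1)$ and $(h-k)/(h-k+1)$, so the term is at most $1/2$.

It follows that $\mathcal C_{\rm MN}(2,h)$ equals $2(5/4)^{h-1}$ for $h=1,2$, and is at most $24/25$ of that quantity for all other $h\ge0$. Also, it equals $2^h$ for $h\le1$ and is at most $\frac58\,2^h$ otherwise. This has two consequences.

- If a leaf has one parent, with $n-j$ values, its factor is at most $2^{n-j}(5/4)^j$. Equality holds exactly when every value occurs once or twice.
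- If a leaf has two parents, its factor is at most $2^n$. Equality holds exactly when no two rows agree on both parents.

When equality fails, the factor is at most $24/25$ of the bound.

A *matching* is a set $A$ of disjoint pairs from $[n]$, and $V(A)$ is the set of points it covers. A root column in which each of $n-j$ values occurs once or twice defines a matching of $j$ pairs of rows. Each such matching comes from $(n-j)!$ columns, all with maximized likelihood $4^j/n^n$.

An *instance* $\mathcal I$ consists of unknown matchings of prescribed sizes and constraints on pairs of unknowns. Its *graph* joins unknowns that share a constraint, and $\#\mathcal I$ is its number of solutions. We use five kinds of constraint:

- (R0) $A\cap B=\varnothing$;
- (R1) $A\subseteq B$;
- (R2) $V(A)\cap V(B)=\varnothing$;
- (R3) $V(A)\subseteq V(B)$;
- (R4) at most a given number of pairs of $A$ lie inside $V(B)$.

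Suppose that $\mathcal I$ has $v$ unknowns and uses only (R0). For each unknown of size $j$, take a root with $n-j$ values and give it $t$ binary leaves. For each constraint, add $t$ binary leaves with the two corresponding roots as parents.

The root data that attain all the bounds above are exactly those that represent solutions. Each solution contributes the same explicitly known amount $W$ to $\mathcal C$. All other root data contribute at most $(24/25)^tn^{2nv}W$ in total, since a root has at most $n^n$ columns and $(n-j)!\,4^j/n^n\ge n^{-n}$. Thus a polynomially large $t$ gives

$$\#\mathcal I\le\mathcal C(\mathcal M,n)/W\le\#\mathcal I+\tfrac1{10}.\tag{7}$$

### 3.2. Encoding a packing problem

We start from 3-Partition, which is NP-hard with unary input [21]. We are given integers $a_1,\dots,a_{3q}$ strictly between $b/4$ and $b/2$, with sum $qb$. The question is whether they split into $q$ groups of sum $b$. After doubling, all these integers are at least 2. Put $n=4qb+4$.

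Let $a=\max_ra_r$ and $j_i=\sum_r\max(a_r-i,0)$. Introduce unknowns $A_0,\dots,A_{a-1}$ with $|A_i|=j_i$. Require $A_0\cap A_1=\varnothing$ and, whenever the unknowns involved exist,

$$\begin{gathered}V(A_{i+1})\subseteq V(A_i),\qquad A_{i+2}\subseteq A_i,\\ \text{at most }j_{i+2}\text{ pairs of }A_i\text{ lie inside }V(A_{i+1}).\end{gathered}\tag{8}$$

The inclusions already force at least $j_{i+2}$ such pairs. Hence $A_{i+2}$ is exactly the set of pairs of $A_i$ inside $V(A_{i+1})$, where we set $A_a=\varnothing$.

The graph $A_0\cup A_1$ consists of alternating cycles and of alternating paths whose end edges lie in $A_0$. Call the number of $A_0$-edges of a path its *weight*. Passing from $A_i\cup A_{i+1}$ to $A_{i+1}\cup A_{i+2}$ deletes the end edges of every path and preserves the cycles. Since $A_a=\varnothing$, there are no cycles. A path of weight $w$ contributes $\max(w-i,0)$ to $|A_i|$, so the numbers $j_i$ determine the multiset of weights. The constraints therefore say precisely that $A_0\cup A_1$ consists of such paths, with weights $a_1,\dots,a_{3q}$.

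Build a second chain $B_0,\dots,B_{b-1}$ in the same way for $q$ paths of weight $b$. Add the constraints $A_0\subseteq B_0$ and $A_1\subseteq B_1$, and call the result $\mathcal I_0$. As $|A_0|=|B_0|$, a solution cuts $q$ paths of weight $b$ into paths of weights $a_r$ by deleting edges of $B_1$. Thus $\#\mathcal I_0\ge1$ if and only if the partition exists.

The graph of $\mathcal I_0$ has treewidth two. To see this, remove each chain from its far end. Every removed vertex has two remaining neighbors, which are adjacent, and what is left is the cycle $A_0A_1B_1B_0$.

### 3.3. The lower bound

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the regret within additive error $d^{1-\varepsilon}$, given $\mathcal G$ and given $\mathbf K$ and $n$ in unary. This holds even if every variable is a root or a binary leaf and the moral graph has treewidth at most two.*

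*Proof.* We remove the constraints (R4), (R3), (R2), and (R1) from $\mathcal I_0$ in four rounds, in that order. Each removed constraint on $(A,B)$ is replaced by $t$ copies of a new unknown $Z$, as follows.

- For (R4), require $|Z|=1$, $Z\cap A=\varnothing$, and $V(Z)\subseteq V(B)$. The number of choices for $Z$ is $\binom{2|B|}2$ minus the number of pairs of $A$ inside $V(B)$.
- For (R3), require $|Z|=1$ and $V(Z)\cap V(A)=V(Z)\cap V(B)=\varnothing$. There are $\binom{n-|V(A)\cup V(B)|}2$ choices.
- For (R2), impose $A\cap B=\varnothing$, and require $|Z|=2$ and $Z\cap A=Z\cap B=\varnothing$. Put $e=\binom n2-|A|-|B|$. With degrees taken in $A\cup B$, there are $\binom e2-\sum_{i=1}^n\binom{n-1-\deg i}2$ choices. This equals a known constant minus $|V(A)\cap V(B)|$.
- For (R1), require $|Z|=1$ and $Z\cap A=Z\cap B=\varnothing$. There are $\binom n2-|A\cup B|$ choices.

In each case there is a known integer $w\in[1,n^4]$ such that the number of choices is at most $w$, with equality exactly when the removed constraint holds. For (R4), this uses the retained inclusions in (8).

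Suppose that a round turns $\mathcal I_i$, with $v$ unknowns, into $\mathcal I_{i+1}$. Choose a polynomially large $t$ with $(1-n^{-4})^tn^{nv}\le1/10$, and let $W_i\ge1$ be the product of $w^t$ over the removed constraints. The old unknowns have at most $n^{nv}$ assignments, so

$$\#\mathcal I_i\le\#\mathcal I_{i+1}/W_i\le\#\mathcal I_i+\tfrac1{10}.\tag{9}$$

Applying (7) to $\mathcal I_4$ gives, in polynomial time, a model class and a number $W^*$ such that

$$\#\mathcal I_0\le\mathcal C(\mathcal M,n)/W^*\le\#\mathcal I_0+\tfrac12.\tag{10}$$

Keep all old edges in the graph during the construction. Every new unknown or leaf is then attached to one vertex or to the two ends of an edge, which preserves treewidth two. The moral graph is a subgraph of the result.

By (10), the regret is at least $\log W^*$ if the partition exists, and at most $\log W^*-\log2$ otherwise. Taking $R$ disjoint copies of the network multiplies the regret and the dimension by $R$. For a polynomially large $R$, the gap $R\log2$ exceeds $3(Rd)^{1-\varepsilon}$. □

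## 4. NML FOR A FIXED NETWORK

The networks above grow with the input and have more parameters than observations. We now fix the structure and let the sample be large. By Theorem 1, the computation must then be encoded in the integral (3).

### 4.1. Array systems

An *array system* consists of an integer $k$ and a finite graph whose vertices are called *arrays*. Each array $a$ has a *scope* $I_a\subseteq[k]$. Some arrays are marked as *restricted*. Some are marked as *counted*, and each of these has a direction $i(a)\in I_a$.

For a given $N$, the *sites* of $a$ are the points of $[N]^{I_a}$. Sites of adjacent arrays $a,b$ are *adjacent* if they agree on $I_a\cap I_b$. A *line* is a set of $N$ sites of a counted array $a$ that differ only in coordinate $i(a)$. A *solution of size $N$* colors all sites with $1,2,3$ so that

- adjacent sites have different colors;
- no site of a restricted array has color 1;
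- every line has exactly $N-1$ sites of color 1.

Recall that NE is nondeterministic time $2^{\mathcal O(\ell)}$ on inputs of length $\ell$. The classes EXP and NEXP are deterministic and nondeterministic time $2^{\ell^{\mathcal O(1)}}$.

**Lemma 3.** *If a set $\mathcal A$ of positive integers, written in binary, belongs to NE, then some array system has a solution of size $N$ exactly when $N\in\mathcal A$.*

*Proof.* See the appendix. □

Fix such a system and enlarge it in two ways. Give each original array two new *companions* of the same scope, forming a triangle with it. Give each counted array a new restricted *bonus array* of the same scope, adjacent only to that counted array. These additions do not affect solvability, and now every array has a neighbor.

From here on, $N$ is odd and sufficiently large, and implied constants may depend on the system. Let $S$ be the total number of sites and $L$ the total number of lines.

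### 4.2. The model family

The network has three layers. The roots are $Y_1,\dots,Y_k$ with $N$ values, one variable $Z_a$ with $M$ values for each array $a$, and $W_1,W_2,U_1,U_2$ with values $\pm1$. Write $\mathbf R_a$ for $Z_a$ together with the $Y_i$, $i\in I_a$.

For each array there is an inner node $B_a$ with values $\pm1$. Its parents are $\mathbf R_a,W_1,W_2,U_1,U_2$.

The leaves are of three kinds.

1. Each root is the only parent of one *pinning leaf* with $2\lambda_0+1$ values.
2. For each array $a$ and $i=1,2$, a *polarizing leaf* with $2\lambda_1+1$ values has parents $B_a,\mathbf R_a,W_1,W_2,U_i$.
3. *Test leaves* have $2\lambda_2+1$ values and always have $U_1,U_2$ among their parents. There is one for each edge $ab$, with further parents $B_a,B_b,\mathbf R_a,\mathbf R_b$. There is one for each restricted $a$, with further parents $B_a,\mathbf R_a,W_1$. There is one for each counted $a$, with further parents $B_a$, $\mathbf R_a\setminus\{Y_{i(a)}\}$, and $W_1$.

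We choose, in this order,

$$M=NS,\quad\lambda_2=48N^2SM,\quad\xi=\frac1{48\lambda_2Q},\quad\lambda_1=\xi^{-8},\quad\lambda_0=8MD^2.\tag{11}$$

Here $Q$ is the total number of contexts of the test leaves. The integer $D$ is the sum of $\alpha_c$ over the contexts of the inner nodes, polarizing leaves, and test leaves. All cardinalities are bounded by a polynomial in $N$, and the structure does not depend on $N$.

Call this model class $\mathcal M_0$. Let $\mathcal M_0'$ be obtained by deleting all arcs into the test leaves.

### 4.3. The Fisher information integral

We compare $\mathcal J(\mathcal M_0)$ with $\mathcal J(\mathcal M_0')$ one layer at a time. A leaf with $2\lambda+1$ values contributes $\prod_cP_c^\lambda$ to $\Phi$, so it favors a uniform joint distribution of its parents. This effect will make the roots uniform, turn the parameters of the inner nodes into signs, and impose equations on those signs.

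#### 4.3.1. Roots

Absorb the factors of the pinning leaves into $\Pi$. The distribution $p$ of each root becomes symmetric Dirichlet with parameter $\lambda_0+\frac12$, and the normalizing constants are the same for both classes. Let $\Phi_1$ be the remaining part of $\Phi$.

Each $P_c$ is a nonnegative combination of products containing one probability from each root. The ratio of $\Phi_1$ to its value at uniform roots therefore lies between

$$\prod_{\text{roots}}\big(K\min_lp_l\big)^D\quad\text{and}\quad\prod_{\text{roots}}\big(K\max_lp_l\big)^D,\tag{12}$$

where $K\le M$ is the cardinality of the root.

The Dirichlet moments give $E(Kp_l)^D\le(1+D/\lambda_0)^D\le2$, so $E(K\max_lp_l)^D\le2M$. Also $\operatorname{Var}(Kp_l)\le1/\lambda_0$. By Chebyshev's inequality and a union bound, $K\min_lp_l\ge1-1/(2D)$ with probability at least $1/2$. Hence $E(K\min_lp_l)^D\ge1/4$.

In either class, making the roots exactly uniform thus changes $\log E\Phi_1$ by $\mathcal O(\log M)$. We take them uniform from now on.

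#### 4.3.2. Inner nodes

A *spin* is a triple $(v,z,w)$, where $v$ is a site of an array $a$, $z\in[M]$, and $w\in\{\pm1\}^2$. We call $z$ its *replica*. The spin has four parameters

$$x_u=u_1u_2\,E\big[B_a\mid\mathbf R_a=(v,z),\,W=w,\,U=u\big],\qquad u\in\{\pm1\}^2.\tag{13}$$

Under $\Pi$, all these parameters are independent with density $1/(\pi\sqrt{1-x^2})$ on $[-1,1]$.

The contexts of the inner nodes now have constant probabilities. Up to a constant, the polarizing leaves contribute for each spin the factor

$$\prod_{\{u,u'\}}\Big(1-\frac{(x_u-x_{u'})^2}4\Big)^{\lambda_1},\tag{14}$$

taken over the four edges of the square $\{\pm1\}^2$. Let $\mu$ be the probability law obtained by absorbing these factors into $\Pi$. Under $\mu$, the spins are independent and identically distributed.

A spin has *state* $\sigma\in\{\pm1\}$ if all four of its parameters lie within $\xi$ of $\sigma$. Otherwise its state is $*$. By symmetry, the two signs are equally likely. We claim that

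$$\delta:=\mu(\text{a given spin has state }*)\le\xi.\tag{15}$$

The reason is that (14) nearly identifies the four parameters, and the product of four copies of their density is not integrable at $\pm1$.

To prove (15), first consider the region where every $x_u\ge1-\lambda_1^{-1/2}$. There (14) is at least $1/4$, so its $\Pi$-expectation is $\Omega(1/\lambda_1)$. If some edge has $|x_u-x_{u'}|>\xi/4$, then (14) is at most $e^{-\lambda_1\xi^2/64}$. If no edge does and the state is $*$, then every $|x_u|\le1-\xi/2$, so the joint density is at most $\xi^{-2}$. Integrating the bound $e^{-\lambda_1(x_u-x_{u'})^2/4}$ along three edges shows that this region has weight $\mathcal O(\xi^{-2}\lambda_1^{-3/2})$. Therefore

$$\delta=\mathcal O\big(\lambda_1e^{-\lambda_1\xi^2/64}+\xi^{-2}\lambda_1^{-1/2}\big)=\mathcal O(\xi^2),$$

which proves the claim.

#### 4.3.3. Test leaves

Write $q$ for the number of contexts of a test leaf, and let $T$ be the product of $\prod_c(qP_c)^{\lambda_2}$ over all test leaves. By (4) and the preceding steps,

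$$\log\frac{\mathcal J(\mathcal M_0)}{\mathcal J(\mathcal M_0')}=\kappa_1+\log E_\mu T+\mathcal O(\log M),\tag{16}$$

where

$$\kappa_1=\sum_{\text{test leaves}}\big((q-1)\log V_{2\lambda_2+1}-q\lambda_2\log q\big).$$

The tests force the four signs at a site, viewed as a function of $w$, to be $\pm w_1$, $\pm w_2$, or $\pm w_1w_2$. These are the three colors. The tests also force an even number of sites of color 1 on each line, while the bonus arrays reward color 1. Since $N$ is odd, the best possible number is $N-1$. The next theorem makes this precise.

**Theorem 4.** *Let $p_*=8^{-S}\binom{N-1}{(N-1)/2}^L$. For all sufficiently large odd $N$,*

$$E_\mu T\ge\tfrac14\,p_*^M\quad\text{if }N\in\mathcal A,\qquad E_\mu T\le\big(\tfrac23\big)^Mp_*^M\quad\text{if }N\notin\mathcal A.\tag{17}$$

*Proof.* See the appendix. □

Put $\kappa_0=\kappa_1+M\log p_*-M/5$. Since $\log(3/2)>2/5$, the left side of (16) is at least $\kappa_0+1$ when $N\in\mathcal A$, and at most $\kappa_0-1$ otherwise.

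#### 4.3.4. Widening the gap

We finish with the operation that builds naive Bayes from independent variables. Given a class $\mathcal M$ of dimension $d_0$, form $\mathcal M^+$ by adding a root with $R$ values as a parent of every variable. The dimension becomes $R(d_0+1)-1$. In (3), each probability of the new root has total exponent $(d_0-1)/2$, and the remaining integral splits into $R$ copies. Thus

$$\mathcal J(\mathcal M^+)=\mathcal J(\mathcal M)^R\,\frac{\Gamma((d_0+1)/2)^R}{\Gamma(R(d_0+1)/2)}.\tag{18}$$

**Theorem 5.** *For every set $\mathcal A$ in NE there are structures $\mathcal G$ and $\mathcal G'$, the second obtained from the first by deleting arcs, with the following property. Fix $\varepsilon\in(0,1)$. From any sufficiently large odd $N$ one can compute, in time polynomial in $\log N$, an integer $\kappa$ and cardinalities $\mathbf K$ such that*

$$\log\frac{\mathcal J(\mathcal M(\mathcal G,\mathbf K))}{\mathcal J(\mathcal M(\mathcal G',\mathbf K))}\ \begin{cases}\ge\kappa+5d^{1-\varepsilon}&\text{if }N\in\mathcal A,\\ \le\kappa-5d^{1-\varepsilon}&\text{if }N\notin\mathcal A.\end{cases}\tag{19}$$

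*Here $d$ is the dimension of $\mathcal M(\mathcal G,\mathbf K)$, and $N\le d\le N^{\mathcal O(1)}$.*

*Proof.* Let $d_0$ be the dimension of $\mathcal M_0$, and put $R=(d_0+1)^{\lceil2/\varepsilon\rceil}$. Add the new root to both $\mathcal M_0$ and $\mathcal M_0'$, and call the resulting structures $\mathcal G$ and $\mathcal G'$. By (18), the threshold becomes $R\kappa_0$ plus explicit logarithms of gamma values, and the margin on each side becomes $R$. Round the threshold to an integer $\kappa$ with error at most 1. Since $d\le R^{1+\varepsilon/2}$, we have $d^{1-\varepsilon}\le R/(d_0+1)\le(R-1)/5$.

The rounding needs $\mathcal O(\log N)$ bits of a fixed number of values of $\log$ and $\log\Gamma$. These can be computed in time polynomial in $\log N$ [22, Chapter 4]. □

### 4.4. The lower bound

**Theorem 6.** *There is a structure $\mathcal G^*$ such that the following holds for every $\varepsilon\in(0,1)$ and every sufficiently large integer $\gamma$. Consider the problem of approximating $\log\mathcal C(\mathcal M(\mathcal G^*,\mathbf K),n)$ at $n=d^\gamma$ within additive error $d^{1-\varepsilon}$, given $\mathbf K$ in binary.*

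*(a) The problem is NEXP-hard under polynomial-time reductions that make two queries.*

*(b) No deterministic algorithm solves it in time $n^{o(1)}$.*

*(c) If a deterministic algorithm solves it in time polynomial in $n$, then EXP = NEXP.*

*The same statements hold for approximating $\log\mathcal J(\mathcal M(\mathcal G^*,\mathbf K))$.*

*Proof.* By padding, NE contains an NEXP-hard language $\mathcal L_0$. By the time hierarchy theorem, it also contains a language $\mathcal L_1$ that cannot be decided in deterministic time $2^{o(\ell)}$. Let $\mathcal A$ consist of the integers with binary expansion $1ix1$, where $i\in\{0,1\}$ and $x\in\mathcal L_i$. This is a set of odd integers in NE.

Let $\mathcal G^*$ be the disjoint union of the structures $\mathcal G,\mathcal G'$ given by Theorem 5, and let $\gamma\ge\gamma_0$. Algorithm 1 uses two regret approximations to decide $\mathcal A$.

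> 1: Compute $\mathbf K$ and $\kappa$ from $N$ as in Theorem 5
> 2: Let $\mathbf K_1$ equal $\mathbf K$ on $\mathcal G$, with all variables of $\mathcal G'$ binary
> 3: Let $\mathbf K_2$ equal $\mathbf K$ on $\mathcal G'$, with all variables of $\mathcal G$ binary
> 4: **for** $i=1,2$ **do**
> 5: &emsp; Let $d_i$ be the dimension of $\mathcal M(\mathcal G^*,\mathbf K_i)$, and set $n_i=d_i^\gamma$
> 6: &emsp; Set $e_i$ to the approximate regret at $n_i$ minus $(d_i/2)\log(n_i/2\pi)$
> 7: **end for**
> 8: Accept if $e_1-e_2>\kappa$

Algorithm 1: Deciding whether a sufficiently large odd $N$ belongs to $\mathcal A$.

The quantity $\log\mathcal J$ is additive over disjoint unions. The all-binary parts contribute only constants to it and to the dimensions. By Theorem 1, $e_1-e_2$ therefore differs from the left side of (19) by at most $2d^{1-\varepsilon}+\mathcal O(1)$. The algorithm is thus correct for large $N$, and the finitely many smaller values can be tabulated. This proves (a).

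Since $n_i=N^{\mathcal O(1)}$, an algorithm as in (b) would decide $\mathcal L_1$ in time $2^{o(\ell)}$. An algorithm as in (c) would put $\mathcal L_0$ in EXP. For the integral, take $e_i$ to be the approximation of $\log\mathcal J$ itself. □

For naive Bayes, (18) and Theorem 1 give the regret at these sample sizes to constant accuracy from a few gamma values. Part (b) shows, without any complexity assumption, that no comparably efficient formula exists for $\mathcal G^*$, even with error $d^{1-\varepsilon}$. By Theorem 1, the BIC penalty $(d/2)\log n$ has error $\mathcal O(d\log d)$, so the exponent cannot be raised above 1.

## 5. MODEL CLASS SELECTION BETWEEN TWO FIXED NETWORKS

One might hope to find the preferred class without computing either regret. This is also hard.

**Theorem 7.** *There are two structures $\mathcal G,\mathcal G'$ on the same variables with the following property. Unless EXP = NEXP, no deterministic algorithm, given $\mathbf K$ and $\mathbf x^n$, finds the structure with the smaller stochastic complexity in time polynomial in $n$ and the $K_i$.*

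*For any fixed $\gamma$ and $\varepsilon\in(0,1)$, this remains true on inputs where $n\ge d^\gamma$ and the stochastic complexities differ by at least $d^{1-\varepsilon}$. Here $d$ is the larger of the two dimensions.*

*Proof.* Apply Theorem 5 to the set $\mathcal A$ in the preceding proof. We may take $\gamma$ to be a large integer. Put $n=2d^\gamma$, and let $r$ be the regret of $\mathcal G$ minus that of $\mathcal G'$. By Theorem 1, we can compute an integer $\kappa'$ such that $r\ge\kappa'+4d^{1-\varepsilon}$ if $N\in\mathcal A$, and $r\le\kappa'-4d^{1-\varepsilon}$ otherwise.

The classes are nested, so $r\ge0$. Also $r=\mathcal O(d\log n)\le n\log2$. If $\kappa'\notin[0,n\log2]$, membership in $\mathcal A$ is therefore already decided.

Otherwise, choose a test leaf $X$ and one of its parents $B_a$. For $0\le i\le n/2$, form a data set in which $B_a=1$ on exactly the first $n/2$ rows. Let $X=2$ on the first $i$ rows and $X=1$ on the rest, and keep all other variables constant. With $H$ the binary entropy, the maximized log-likelihood of $\mathcal G$ exceeds that of $\mathcal G'$ by

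$$\Lambda_i=nH(i/n)-\tfrac n2H(2i/n).\tag{20}$$

This runs from $0$ to $n\log2$ in steps of size $\mathcal O(\log n)$. We can thus find $i$ with $|\Lambda_i-\kappa'|=\mathcal O(\log n)$ in time polynomial in $N$.

On this data set, the difference of the stochastic complexities is $r-\Lambda_i$. Its absolute value is at least $d^{1-\varepsilon}$, and its sign tells whether $N\in\mathcal A$. A polynomial-time selection algorithm would therefore put the NEXP-hard set $\mathcal A$ in EXP. □

## 6. CONCLUSION

The numbers of values of the variables are by themselves enough to make NML intractable. When they are part of the input, approximating the regret within $d^{1-\varepsilon}$ is NP-hard at treewidth two. For one fixed structure, with binary input and polynomially large samples, it is NEXP-hard. Passing to Rissanen's formula does not help, since the hardness lies in its constant term. Unless EXP = NEXP, any efficient scoring rule, including BIC and the scores of [8, 9], must sometimes disagree with NML on a fixed pair of structures even when NML's preference is large.

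These are worst-case results, and they rely on large cardinalities. It would be useful to know how small a hard fixed structure can be. Both constructions also use children with nonadjacent parents, so decomposable models are a natural next case.

## APPENDIX

## PROOFS OF THEOREMS

### Proof of Theorem 1 (effective Rissanen formula)

We compare the maximized likelihood with the Dirichlet mixture, as is usual in the multinomial case [20]. Let $s(f)=\sqrt{2\pi}f^fe^{-f}/\Gamma(f+\frac12)$. Dividing $\hat P(\mathbf x^n\mid\mathcal M)$ by $E_\Pi P(\mathbf x^n\mid\boldsymbol\theta)$ gives

$$\mathcal C(\mathcal M,n)=\Big(\frac n{2\pi}\Big)^{d/2}\Big(\prod_cV_{K_c}\Big)E\prod_cF_c,\qquad F_c=\frac{\Gamma(h_c+\frac12+\alpha_c)}{n^{\alpha_c}\Gamma(h_c+\frac12)}\cdot\frac{\prod_ls(f_{cl})}{s(h_c)}.\tag{A.1}$$

Here $\boldsymbol\theta\sim\Pi$ and the data are drawn from $\boldsymbol\theta$. By (4), we must compare $E\prod_cF_c$ with $E\Phi$.

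There are at most $d$ variables, $d$ contexts, and $2d$ coordinates $\theta_{cl}$. We use the digamma bounds $\log x<\psi(x+\frac12)<\log(x+\frac12)$. With Stirling's formula, they show that $s$ decreases from $\sqrt2$ to 1 and that $s(f)=1+\mathcal O(1/f)$. They also give

$$(h_c/n)^{\alpha_c}\le F_c\le\big((h_c+d)/n\big)^{\alpha_c}\prod_ls(f_{cl}).\tag{A.2}$$

Put $t=d^{-c_0}$ for a large absolute constant $c_0$. Let $\eta=t^{8\Delta+10}$, and assume $n\ge\eta^{-3}$.

*Moving away from the boundary.* Write $\theta_{cl}=g_{cl}/G_c$, where the $g_{cl}$ are independent Gamma$(\frac12)$ variables and $G_c=\sum_lg_{cl}$. Let $\mathcal E$ be the event that all $G_c$ lie in $[t,1/t]$. It is independent of $\boldsymbol\theta$ and the data. Each $G_c$ has density at most 1 and mean $K_c/2$, so $P(\mathcal E)\ge1-2dt$.

Replace each $g_{cl}<t^6$ by an independent Gamma$(\frac12)$ variable conditioned to lie in $[t^6,t^4]$. Normalizing gives new parameters $\boldsymbol\theta'$. Let $\nu$ be the number of replacements. The ratio of the probabilities of $[0,t^6)$ and $[t^6,t^4]$ is $\mathcal O(t)$. Comparing densities one coordinate at a time, we obtain for every $\Psi\ge0$

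$$E\big[2^\nu\Psi(\boldsymbol\theta')\big]\le e^{\mathcal O(dt)}E\Psi(\boldsymbol\theta).\tag{A.3}$$

On $\mathcal E$, each $G_c$ increases by at most $2dt^4\le t^2G_c$. Hence $\theta_{cl}\le(1+t^2)\theta'_{cl}$ and $\theta'_{cl}\ge t^8$. Writing $P_c'=P_c(\boldsymbol\theta')$, we get

$$P_c\le(1+t^2)^mP_c'\le(1+t)P_c',\qquad P_c'\ge t^{8\Delta}.\tag{A.4}$$

The last inequality follows by generating the variables in topological order.

By (A.3) and (A.4), $e^{-\mathcal O(dt)}t^{4\Delta d}\le E\Phi\le1$. As $|\log V_K|=\mathcal O(K\log K)$, this proves the bound on $|\log\mathcal J|$.

Call the data *typical* if every $h_c/n$ is within $\eta$ of $P_c$ and every $f_{cl}/n$ is within $\eta$ of $P_c\theta_{cl}$. By Hoeffding's inequality, this fails with probability at most $6de^{-2/\eta}$, for every $\boldsymbol\theta$.

*The lower bound.* Let $\Psi=\prod_c\max(P_c-\eta,0)^{\alpha_c}$. By (A.2), $E\prod_cF_c\ge(1-6de^{-2/\eta})E\Psi$. On $\mathcal E$, (A.4) gives $\Psi(\boldsymbol\theta')\ge e^{-\mathcal O(dt)}\Phi(\boldsymbol\theta)$. Applying (A.3) and the independence of $\mathcal E$ yields

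$$E\prod_cF_c\ge e^{-\mathcal O(dt)}E\Phi.$$

*The upper bound.* Assume that $\mathcal E$ holds and the data are typical. Then $F_c\le(P_c+2\eta)^{\alpha_c}\prod_ls(f_{cl})$. If $P_c<P_c'/8$, this gives

$$F_c\le(P_c'/4)^{\alpha_c}2^{K_c/2}\le(P_c')^{\alpha_c}.$$

Otherwise, every unreplaced coordinate has $P_c\theta_{cl}\ge t^{8\Delta+7}/8\ge2\eta$. For these coordinates $f_{cl}\ge n\eta$, so $s(f_{cl})=1+\mathcal O(t)$. A replaced coordinate contributes at most $\sqrt2$, and $P_c+2\eta\le(1+2t)P_c'$.

Together, the two cases give $\prod_cF_c\le e^{\mathcal O(dt)}2^\nu\Phi(\boldsymbol\theta')$. For arbitrary data, $\prod_cF_c\le4^d$. Using (A.3) again,

$$P(\mathcal E)\,E\prod_cF_c\le e^{\mathcal O(dt)}E\Phi+6d\,4^de^{-2/\eta}.$$

The last term is at most $tE\Phi$, by the lower bound on $E\Phi$. Thus the left side of (5) is $\mathcal O(dt)$, which is at most 1 for large $c_0$. We may take $\gamma_0=3c_0(8\Delta+10)$. □

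### Proof of Lemma 3 (array systems)

We use the following theorem of Jones and Selman [15] and Fagin [16]. A set of positive integers, written in binary, is in NE if and only if it is the set of sizes of the finite models of a first-order sentence with relation symbols and equality.

*From sentences to predicates.* A *predicate* with scope $I\subseteq[k]$ is an unknown Boolean function of $(y_i)_{i\in I}\in[N]^I$. It is always applied to these same arguments, as with Henkin quantifiers [23]. We allow two kinds of requirement. A *clause* is a disjunction of predicates and negated predicates that must hold for all $y\in[N]^k$. A predicate is *unique in direction $i$* if, for each choice of its other arguments, exactly one $y_i$ makes it true.

Write the sentence for $\mathcal A$ in prenex form, with variables $y_1,\dots,y_h$ and quantifier-free part $\varphi$. For each existential variable $y_i$, introduce a predicate $F_i$ with scope $[i]$, unique in direction $i$. The sentence holds exactly when these predicates can be chosen so that $(\bigwedge_iF_i)\to\varphi$ holds for all $y$.

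Let $k$ be $h$ plus the largest arity in the sentence. For distinct $i,j\in[k]$, introduce a predicate $E_{ij}=E_{ji}$ with scope $\{i,j\}$, unique in both directions. Require $E_{ij}\wedge E_{jl}\to E_{il}$ for all distinct $i,j,l$. Each $E_{ij}$ is then the graph of a bijection. Permuting the values of one coordinate in all predicates preserves solutions, so we may assume that every $E_{1j}$ is equality. The clauses then make every $E_{ij}$ equality. Use these predicates for the equality atoms of $\varphi$.

Represent each relation symbol $R$ of arity $r$ by a predicate with scope $\{h+1,\dots,h+r\}$. Replace each atom $R(y_{i_1},\dots,y_{i_r})$ by a new predicate $R'$ with scope $\{i_1,\dots,i_r\}$, and require

$$E_{h+1,i_1}\wedge\dots\wedge E_{h+r,i_r}\ \to\ (R'\leftrightarrow R).$$

Convert all these Boolean conditions to clauses. The requirements can be met on $[N]$ exactly when $N\in\mathcal A$.

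*From predicates to colors.* We use a standard 3-coloring construction (compare [24]). Take a triangle of arrays $\mathsf F,\mathsf T,\mathsf O$ with empty scope, and restrict $\mathsf T$ and $\mathsf O$. Then $\mathsf F$ has color 1, which we read as false.

For each predicate $R$, take two arrays $R,\neg R$ with its scope, adjacent to each other and to $\mathsf O$. For each uniqueness requirement on $R$, add a counted array with the same scope and the given direction, adjacent to $\neg R$ and $\mathsf O$. This array must copy $R$, and its line condition is the uniqueness requirement.

For a clause $l_1\vee\dots\vee l_r$, put $g_1=l_1$. For $j=2,\dots,r$, add a triangle $p_j,q_j,g_j$ of arrays with scope $[k]$. Join $p_j$ to $g_{j-1}$, $q_j$ to $l_j$, and $g_j$ to $\mathsf O$. At each $y$ this triangle can be colored, and $g_j$ can be made true exactly when $g_{j-1}$ or $l_j$ is true. Joining $g_r$ to $\mathsf F$ therefore imposes the clause. □

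### Proof of Theorem 4 (weight of the tests)

Denote the state of a spin by $\sigma(v,z,w)$. Consider the following equations, for all replicas $z,z'$ and both values of $w_1$:

$$\begin{aligned}
&\textstyle\sum_w\sigma(v,z,w)=0&&\text{for every site }v,\\
&\textstyle\sum_w\sigma(v,z,w)\,\sigma(v',z',w)=0&&\text{for adjacent sites }v,v',\\
&\textstyle\sum_{w_2}\sigma(v,z,w)=0&&\text{for sites of restricted arrays},\\
&\textstyle\sum_{v\in\mathsf l}\sum_{w_2}\sigma(v,z,w)=0&&\text{for every line }\mathsf l.
\end{aligned}\tag{A.5}$$

A configuration of states is *admissible* if it satisfies every one of these equations that contains no $*$. We first relate $T$ to admissibility.

**Lemma 8.** *Always $T\le1$. If the configuration is not admissible, then $T\le e^{-3SM}$. If it is admissible and contains no $*$, then $T\ge1/2$.*

*Proof.* Fix a test leaf and a configuration $\omega$ of its root parents. The leaf has $j\in\{1,2\}$ inner parents. The corresponding part of $T$ is $F^{\lambda_2}$, where $F=\prod_b2^jP(b\mid\omega)$ and $b$ ranges over the values of the inner parents.

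Consider the conditional mean of $B_a$ given $\omega$ and, for an edge test, also those of $B_b$ and $B_aB_b$. Let $\beta$ be their largest absolute value. Then

$$\max(1-3\beta,0)^4\le F\le1-\beta^2.\tag{A.6}$$

For $j=1$, we have $F=1-\beta^2$. For $j=2$, each factor $4P(b\mid\omega)$ is at least $1-3\beta$. The four factors also split into two pairs with averages $1+\beta$ and $1-\beta$, so the arithmetic–geometric mean inequality gives the upper bound.

The inner nodes are independent given the roots. Hence each conditional mean is, up to sign, an average of at most $2N$ terms, each a parameter $x_u$ or a product of two such parameters. Replacing the parameters by their states turns these averages into the left sides of (A.5), divided by their numbers of terms. Every equation arises in this way. In particular, all pairs $z,z'$ occur because $Z_a$ and $Z_b$ are different roots. When no $*$ is involved, the replacement changes a mean by at most $2\xi$.

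A violated equation therefore gives $\beta\ge1/(2N)-2\xi\ge1/(4N)$ for some test, and then $T\le\exp(-\lambda_2/(16N^2))=e^{-3SM}$. If there is no $*$ and all equations hold, every $\beta$ is at most $2\xi$. Then $T\ge(1-6\xi)^{4\lambda_2Q}\ge1/2$. □

It remains to estimate the probability of admissibility. The *word* of a site $v$ in replica $z$ is the function $\sigma(v,z,\cdot)$. A word is *clean* if it contains no $*$. Different words are independent. Each of the 16 clean words has probability $(1-\delta)^4/16$, and a word is unclean with probability at most $4\delta$.

For clean words, the four equations in (A.5) say the following.

- The word is $\pm w_1$, $\pm w_2$, or $\pm w_1w_2$. We call these colors 1, 2, and 3.
- Adjacent sites have different colors, even in different replicas.
- Sites of restricted arrays avoid color 1.
- If a line is entirely clean in one replica, the signs of its words of color 1 sum to zero. We call such a line *balanced*.

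Put $g(j)=\binom j{j/2}$ for even $j$ and $g(j)=0$ for odd $j$, and let $g_*=g(N-1)$. Since $N$ is odd,

$$2^N\le2Ng_*,\qquad g(j)\le g_*/2\quad\text{for }0\le j\le N,\ j\ne N-1.\tag{A.7}$$

*The case $N\in\mathcal A$.* Fix a solution on the original arrays and their companions. In one replica, choose clean words with these colors, with every line balanced. At each bonus site, allow any color in $\{2,3\}$ that differs from the color of its neighbor.

A line has $2g_*$ choices of signs, and its bonus sites have $2\cdot4^{N-1}$ choices of words. These $2N$ sites therefore have $2^{2N}g_*$ choices together. Every other site has two choices, so the total is $2^Sg_*^L$.

Making any such choice in each of the $M$ replicas gives an admissible configuration without $*$. These configurations have total probability $p_*^M(1-\delta)^{4SM}\ge p_*^M/2$. By Lemma 8, $E_\mu T\ge p_*^M/4$.

*The case $N\notin\mathcal A$.* The *profile* of an admissible configuration assigns to each site $v$ the set $C_v$ of colors of its clean words, over all replicas. There are at most $8^S$ profiles. Adjacent sites have disjoint sets, and the sets at restricted sites omit 1.

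Fix a profile. Let $p$ be the probability that, in a single replica, every clean word at $v$ has its color in $C_v$ and every entirely clean line is balanced. The admissible configurations with this profile have probability at most $p^M$. We show that $p\le\frac35p_*$.

Put $\zeta=32\delta$. By (11) and (15), $N^2S\zeta=\mathcal O(1/N)$. A site meets its color condition with probability at most $(|C_v|+\zeta)/8$. We bound $8^Sp$ by grouping these factors.

The sites outside the bonus arrays split into triangles, each formed by an original site and its two companions. Call a triangle *proper* if its three sets are nonempty. They are then singletons, and the triangle contributes $(1+\zeta)^3$. An improper triangle contributes at most $\zeta(\frac32+\zeta)^2\le3\zeta$.

Call a line *proper* if all its sites lie in proper triangles. Suppose that $j$ of its sites have color 1. By separating the case where all its words are clean, we see that its color and balance conditions hold with probability at most

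$$8^{-N}\big(2^{-j}g(j)+(1+\zeta)^N-1\big).$$

Balance thus allows us to include an extra factor $2^{-j}g(j)+2N\zeta$. The bonus sites of the line contribute at most $2^j(1+\zeta)^N$. By (A.7), the product of these two factors is at most

$$\big(g(j)+4N^2\zeta g_*\big)(1+\zeta)^N.$$

For an improper line we ignore balance. Its bonus sites contribute at most $(2+\zeta)^N\le2Ng_*(1+\zeta)^N$.

Let $r$ be the number of improper triangles. Each improper line meets one of them, and each triangle meets at most one line. Hence there are at most $r$ improper lines, and

$$\frac p{p_*}\le(1+\zeta)^S(6N\zeta)^r\prod_{\text{proper lines}}\Big(\frac{g(j)}{g_*}+4N^2\zeta\Big).\tag{A.8}$$

If $r=0$ and every line had $j=N-1$, the profile would give a solution of size $N$. So either $r\ge1$, or some proper line has $g(j)\le g_*/2$. In both cases (A.8) is at most $\frac12+\mathcal O(1/N)\le\frac35$.

Finally, $e^{-3S}\le8^{-S}/2\le p_*/2$ and $S=M/N$. Summing over the profiles and applying Lemma 8 gives

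$$E_\mu T\le\Big(8^{M/N}\big(\tfrac35\big)^M+2^{-M}\Big)p_*^M\le\big(\tfrac23\big)^Mp_*^M$$

for all sufficiently large $N$. □
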